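\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,enumerate}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\calW}{\mathcal W}
\newcommand{\calD}{\mathcal D}
\newcommand{\calS}{\mathcal S}
\newcommand{\xbf}{\mathbf x}
\newcommand{\dbf}{\mathbf d}
\newcommand{\gbf}{\mathbf g}
\newcommand{\ubf}{\mathbf u}
\newcommand{\rbf}{\mathbf r}
\newcommand{\iu}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal Communication Rates in the Maximum Norm\\ for Distributed Personalized Optimization}
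\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of communication rounds needed in distributed personalized optimization when accuracy is measured by the gradient at the worst node, as in the inexact Newton method DINAS. Let $\beta$ be the penalty parameter and $\mu$ the strong convexity constant. For quadratic costs on networks with at most $N$ nodes, the minimax number of rounds for relative accuracy $\eps$ is $(1+o(1))t_*$, where
$$\cosh\frac{\ln(\sqrt N/\eps)}{t_*}=(1+\beta\mu)\cosh\frac{\ln\sqrt N}{t_*},$$
provided that $t_*\to\infty$, $N\ge30t_*^2$, $\ln t_*=o(\ln(N/\eps))$ and $\ln\ln N=o(\ln(1/\eps))$. We also find the exact optimal rate over networks of maximum degree $\Delta\ge3$ and arbitrary size. It is faster than the rate $1/(1+\beta\mu)$ of DINAS by a factor of at most $\Delta/(\Delta-2)$. The lower bounds allow messages of unlimited size. They are matched by a Chebyshev iteration that sends one vector per round and is tuned to an interval which does not contain the whole spectrum. For strongly convex costs with Lipschitz Hessians and known constants, an inexact Newton method with this inner solver attains the optimal rate for each $\Delta\ge 3$. The main tool, of independent interest, is a maximum norm bound for dilated Chebyshev polynomials of symmetric stochastic matrices.
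\end{abstract}

\section{Introduction}

We consider an undirected network with edge set $\mathcal E$ in which node $i$ holds a $\mu$-strongly convex cost $f_i:\R^n\to\R$. Each node has to compute its own component $x_i$ of the minimizer of
\begin{equation}\label{eq:problem}
\Phi(\xbf)=\sum_i f_i(x_i)+\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2 .
\end{equation}
Here $\beta>0$, and $W=[w_{ij}]$ is symmetric and stochastic. Since every node uses its own model, it is natural to ask for accuracy at every node, and not only on average over the network.

Jakoveti\'c, Kreji\'c and Malaspina \cite{JKM} take this point of view. Their method DINAS states the forcing condition, the step size and the complexity bounds in the maximum norm. With a block Jacobi inner solver, its asymptotic convergence factor per communication round is $1/(1+\beta\mu)$, whatever the topology and the local condition numbers. We ask how far this factor can be improved in the maximum norm by guarantees that hold uniformly over a class of networks.

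We first recall what is known in the Euclidean norm. For small $\beta\mu$, accelerated methods need about $(\beta\mu)^{-1/2}\ln(1/\eps)$ rounds, and this is optimal for span methods when the local costs are ill-conditioned \cite{Hanzely,Sadiev}. Passing to the worst node costs a factor $\sqrt N$ in accuracy. For quadratic costs and small $\beta\mu$, the Chebyshev semi-iteration \cite{GV} then guarantees about
\begin{equation}\label{eq:AM}
\frac1{\sqrt{2\beta\mu}}\cdot\frac{\ln(1/\eps)+\ln(N/\eps)}2
\end{equation}
rounds. Locality bounds for network optimization \cite{RT,Brown} also rest on spectral estimates, and the node-wise bound in \cite{Brown} contains the Euclidean norm of a global residual. For Markov decision processes, \cite{GG} shows that value iteration cannot be accelerated in general, while an accelerated asymptotic rate holds on any fixed reversible chain.

A second line of work concerns the distance that a reversible random walk can travel. Carne \cite{Carne} bounds it by expanding $z^m$ in Chebyshev polynomials. The closest result to ours is due to Vir\'ag \cite[Proposition 3]{Virag}. He bounds the Laplace transform of a hitting time, in terms of distance and volume, by that of a biased walk on the integers. The function $\rho$ defined in \eqref{eq:rho} appears in his bound, and our hard networks are modelled on his extremal examples. His result controls the influence of distant data, and so it indicates what a node can achieve by collecting its whole neighborhood. It does not provide a method with short messages.

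\medskip
\noindent\textbf{Contributions}. The first three results concern quadratic costs, that is, the Newton systems that DINAS has to solve.

First, over networks of maximum degree $\Delta\ge3$ the optimal convergence factor per round is exactly
\begin{equation}\label{eq:rhoDelta}
\rho_\Delta=\frac{\Delta(1+\beta\mu)-\sqrt{\Delta^2(1+\beta\mu)^2-4(\Delta-1)}}2
\end{equation}
(Corollary \ref{co:degree}). On networks of degree three, for instance, no uniform rate is more than three times faster than that of DINAS. The factor $1/(1+\beta\mu)$ is the limit of $\rho_\Delta$ as $\Delta\to\infty$.

Second, over networks with at most $N$ nodes the optimal number of rounds is $(1+o(1))t_*$ under the conditions listed in the abstract (Theorem \ref{th:main}). If in addition $\beta\mu\ln(N/\eps)=o(\ln(1/\eps))$, then
\begin{equation}\label{eq:GM}
t_*\sim\frac1{\sqrt{2\beta\mu}}\cdot\sqrt{\ln(1/\eps)\,\ln(N/\eps)} .
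\end{equation}
So the arithmetic mean in \eqref{eq:AM} can be replaced by the geometric mean, and by nothing asymptotically smaller.

Third, both optima are attained by a three-term recurrence that needs only $\beta$, $\mu$ and a bound on $\Delta$ or on $N$. The lower bounds hold even if the nodes know the whole network and exchange Hessians. The analysis rests on the inequality
$$\Big\|T_t\Big(\cosh\Big(\frac{\ln N}{2t}\Big)\,W\Big)\Big\|_\infty\le(30+14\ln N)\sqrt N,$$
where $T_t$ is the Chebyshev polynomial and $W$ is any symmetric stochastic matrix of order $N\ge2$ (Theorem \ref{th:cheb}). The matrix on the left already has spectral norm at least $\sqrt N/2$, so the usual loss of $\sqrt N$ in passing to the maximum norm shrinks to a logarithm. We have not found this inequality in the literature. Its proof uses numerical ranges in $\ell_p$, following Liskevich and Perelmuter \cite{LP} (see also \cite{HKV}), with an exponent $p$ that varies along a contour of integration.

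Finally, for strongly convex costs with Lipschitz Hessians and known constants, we give an inexact Newton method that attains the factor $\rho_\Delta$ and has a doubly logarithmic local phase (Theorem \ref{th:newton}).

Section 2 sets up the model. Section 3 describes the solver and Section 4 analyses it. The lower bounds are proved in Section 5 and are combined with the upper bounds in Section 6. Section 7 treats non-quadratic costs, and Section 8 concludes.

\section{Model and preliminaries}

\begin{assumption}\label{A1}
The network is finite, undirected and connected. The matrix $W$ is symmetric and nonnegative, its rows sum to one, and for $i\ne j$ we have $w_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$.
\end{assumption}

\begin{assumption}\label{A2}
Each $f_i$ is quadratic, with Hessian $A_i\succeq\mu I$, where $\mu>0$.
\end{assumption}

Assumption \ref{A1} holds throughout, and Assumption \ref{A2} holds until the end of Section 6. The matrices $A_i$ need not commute, and no upper bound on them is assumed. We denote by $\calD_\Delta$ the class of networks in which every node has at most $\Delta$ neighbors other than itself, and by $\calS_N$ the class of networks with at most $N$ nodes. In both classes the weights are arbitrary subject to \ref{A1}.

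With $\|\cdot\|$ the Euclidean norm, we put $\|\xbf\|_p=(\sum_i\|x_i\|^p)^{1/p}$ and $\|\xbf\|_\infty=\max_i\|x_i\|$, and use the same symbols for operator norms. The norm in \cite{JKM} is the entrywise maximum. Our lower bounds hold for it unchanged, because the hard instances are scalar problems. Our bounds on residuals hold for it with an extra factor $\sqrt n$.

A \emph{$t$-round algorithm} is any rule in which the output of node $i$ depends only on $W$, on the parameters, and on the costs of the nodes within distance $t$ of $i$. Thus neither messages nor local computations are restricted, as in \cite{Linial}. For a class $\mathcal C$ of networks, let $E_t(\mathcal C)$ be the infimum of the numbers $\eta$ such that some $t$-round algorithm guarantees
$$\|\nabla\Phi(\xbf)\|_\infty\le\eta\,\|\nabla\Phi(0)\|_\infty$$
for all networks in $\mathcal C$ and all costs satisfying \ref{A2}. Let $K_\eps(\mathcal C)$ be the least $t$ with $E_t(\mathcal C)\le\eps$.

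Put $\calW=W\otimes I_n$, $A=\operatorname{diag}(A_i)$ and
$$\tau=1+\beta\mu,\qquad B=I+\beta A,\qquad C=\tau B^{-1},\qquad H=\nabla^2\Phi=\beta^{-1}(B-\calW).$$
The matrix $C$ is block diagonal and $0\prec C\preceq I$. With $\gbf=\nabla\Phi(0)$ and $\dbf=-\xbf$, the requirement above is the forcing condition of DINAS,
\begin{equation}\label{eq:forcing}
\|\gbf-H\dbf\|_\infty\le\eta\|\gbf\|_\infty .
\end{equation}
Since $\|B^{-1}\|_\infty\le1/\tau$ and $\|\calW\|_\infty\le1$, the Neumann series gives
\begin{equation}\label{eq:Hinv}
\|H^{-1}\|_\infty\le\beta/(\tau-1)=1/\mu .
\end{equation}

For $\gamma\ge1$ let $\rho(\gamma)$ be the smaller root of
\begin{equation}\label{eq:rho}
\rho+\gamma/\rho=\tau(1+\gamma).
\end{equation}
Then $\rho_\Delta=\rho(\Delta-1)$. Writing $\gamma=e^{2b}$ and $\rho(\gamma)=e^{-\lambda}$, we have
\begin{equation}\label{eq:lambda}
\lambda=\arccosh(\tau\cosh b)-b,\qquad\text{that is,}\qquad\int_b^{b+\lambda}\tanh y\,dy=\ln\tau .
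\end{equation}
Hence $\rho(\gamma)$ increases with $\gamma$, from the Chebyshev factor $\tau-\sqrt{\tau^2-1}$ at $\gamma=1$ to the limit $1/\tau$.

\section{Algorithm DICH: Dilated Chebyshev iteration}

The block Jacobi solver of \cite{JKM} iterates the map
$$J(\dbf)=B^{-1}(\calW\dbf+\beta\gbf).$$
One evaluation of $J$ takes one round, in which each node sends one vector to its neighbors. Computing $J(0)$ takes no communication. From $J(\dbf)=\dbf+\beta B^{-1}(\gbf-H\dbf)$ we get
\begin{equation}\label{eq:resmap}
\gbf-HJ(\dbf)=\tau^{-1}\calW C\,(\gbf-H\dbf).
\end{equation}
So $t$ rounds of this solver give \eqref{eq:forcing} with $\eta=\tau^{-(t+1)}$.

Recall that $T_k(\cosh\zeta)=\cosh k\zeta$. The following method is the Chebyshev semi-iteration \cite{GV} for the interval $[-1/a,1/a]$ with $a>1$, although the eigenvalues of $\calW C$ can lie anywhere in $[-1,1]$.

\begin{alg}[DICH]$\ $\\
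\textbf{Input:} $b>0$ and the number of rounds $t\ge1$
\begin{algorithmic}[1]
\STATE set $a=\cosh b$, $c_k=T_k(a\tau)$, $\dbf^0=0$, $\dbf^1=J(0)$
\FOR{$k=1,\dots,t-1$}
\STATE $\dbf^{k+1}=\big(2a\tau c_k\,J(\dbf^k)-c_{k-1}\dbf^{k-1}\big)/c_{k+1}$
\ENDFOR
\STATE return $\dbf=J(\dbf^t)$
\end{algorithmic}
\end{alg}

The two coefficients in line 3 sum to one. By \eqref{eq:resmap} and induction, $\gbf-H\dbf^k=T_k(a\calW C)\gbf/c_k$. The output therefore satisfies
\begin{equation}\label{eq:residual}
\gbf-H\dbf=\frac1{\tau c_t}\,\calW\,C\,T_t(a\calW C)\,\gbf .
\end{equation}

For $e^{2b}=\Delta-1$, the interval $[-1/a,1/a]$ is the spectrum of the simple random walk on the infinite $\Delta$-regular tree. Polynomials adapted to this spectrum occur in gossip algorithms \cite{BBG}, and tuning to the foci of an ellipse is classical for nonsymmetric systems \cite{Man}. What has to be proved is that this tuning works in the maximum norm for all weights and all local Hessians.

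\section{Convergence analysis of DICH}

Fix $b>0$ and an integer $t\ge1$, and let $a=\cosh b$. We begin by constructing a contour around $[-1,1]$. For $\sigma\ge0$ and $\xi\in[0,2\pi]$ put
$$F(\sigma,\xi)=\cos^2\xi\cdot\sigma\tanh\sigma+\sin^2\xi\cdot\sigma\coth\sigma,\qquad F(0,\xi)=\sin^2\xi .$$
This function is continuous, strictly increasing in $\sigma$ and strictly increasing in $\sin^2\xi$. For $\sigma>0$,
\begin{equation}\label{eq:F}
F(\sigma,\xi)=\frac{\sigma\,|\sinh(\sigma+\iu\xi)|^2}{\sinh\sigma\cosh\sigma}.
\end{equation}
Let $\sigma=\sigma(\xi)$ be the least nonnegative number with $F(\sigma,\xi)\ge b\tanh b$. Then $\sigma(\xi)$ is continuous, is monotone on each quarter of $[0,2\pi]$, and takes values in $[0,b]$. It equals $b$ exactly when $\sin\xi=0$, and it vanishes exactly when $\sin^2\xi\ge b\tanh b$. Define
$$\zeta_0=\sigma+\iu\xi,\qquad m=|\sinh\zeta_0|,\qquad\zeta=\zeta_0+1/t,\qquad z=z(\xi)=\frac{\cosh\zeta}a .$$
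Since $\sinh\sigma\cosh\sigma\ge\sigma$, we have
\begin{equation}\label{eq:m}
m^2=\sinh^2\sigma+\sin^2\xi\ge F(\sigma,\xi)\ge b\tanh b .
\end{equation}
The imaginary part of $z(\xi)$ has the sign of $\sin\xi$, and the curve meets the real axis only at $\pm\cosh(b+1/t)/a$. Hence it winds once around $[-1,1]$.

The next lemma bounds the resolvent at each point of the curve, in a norm that depends on the point.

\begin{lemma}\label{le:resolvent}
Let $W$ be symmetric and nonnegative with row sums at most one, and let $C$ be symmetric and block diagonal with $0\prec C\preceq I$. Assume $\sin\xi\ne0$, and put $\theta=\sigma/b\in[0,1)$ and $p=2/(1-\theta)$. Then
$$\|(zC^{-1}-\calW)^{-1}\|_p\le\frac a{m\sinh(1/t)} .$$
\end{lemma}

\begin{proof}
Put $\omega=\sinh\zeta_0/m$ and $h=\sinh\sigma\cosh\sigma/(ma)\ge0$. Then $|\omega|=1$ and $\re(\bar\omega\cosh\zeta_0)=ah$. The addition formula for $\cosh(\zeta_0+1/t)$ gives
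\begin{equation}\label{eq:sep}
\re(\bar\omega z)=h\cosh(1/t)+\frac{m\sinh(1/t)}a\ge h+\frac{m\sinh(1/t)}a .
\end{equation}

We first prove that
\begin{equation}\label{eq:D}
D(y):=h^2\cosh^2y-\sinh^2(\theta y)-(\re\omega)^2\ge0\qquad\text{for all }y\in\R .
\end{equation}
If $\sigma=0$, all three terms vanish. Let $\sigma>0$, so that $F(\sigma,\xi)=b\tanh b$. As $\re\omega=\sinh\sigma\cos\xi/m$, we have
$$(\re\omega)^2+\sinh^2\sigma=\frac{\sinh^2\sigma\,(\cos^2\xi+m^2)}{m^2}=\frac{\sinh^2\sigma\cosh^2\sigma}{m^2}=h^2a^2,$$
which means $D(b)=0$. Next, $D'(y)=h^2\sinh2y-\theta\sinh2\theta y$. By \eqref{eq:F},
$$h^2\sinh2b=\sinh2\sigma\cdot\frac{\sinh\sigma\cosh\sigma\tanh b}{m^2}=\theta\sinh2\sigma,$$
so $D'(b)=0$. The ratio $\sinh(2\theta y)/\sinh(2y)$ decreases for $y>0$, because $y\coth y$ increases. Thus $D'\le0$ on $(0,b)$ and $D'\ge0$ on $(b,\infty)$. Since $D$ is even, \eqref{eq:D} follows.

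We now claim that for all $u,v\in\mathbb C^n$,
\begin{equation}\label{eq:two}
\re\Big[\bar\omega\big(\|u\|^{p-2}u^*v+\|v\|^{p-2}v^*u\big)\Big]\le h\big(\|u\|^p+\|v\|^p\big).
\end{equation}
We may assume $u,v\ne0$. Put $e^y=(\|u\|/\|v\|)^{p/2}$ and $c=u^*v/(\|u\|\|v\|)$, and divide both sides by $(\|u\|\|v\|)^{p/2}$. The right side becomes $2h\cosh y$. As $\theta=1-2/p$ and $|c|\le1$, the left side becomes
$$\re\big[c\,(\bar\omega e^{\theta y}+\omega e^{-\theta y})\big]\le2\sqrt{(\re\omega)^2+\sinh^2(\theta y)} .$$
So \eqref{eq:two} follows from \eqref{eq:D}.

Finally, let $\rbf=(zC^{-1}-\calW)\ubf$. Then
$$\sum_i\|u_i\|^{p-2}u_i^*r_i=z\sum_i\|u_i\|^{p-2}u_i^*C_i^{-1}u_i-\sum_{i,j}w_{ij}\|u_i\|^{p-2}u_i^*u_j .$$
The first sum on the right is real and at least $\|\ubf\|_p^p$. By the symmetry of $W$ and \eqref{eq:two}, the second sum multiplied by $\bar\omega$ has real part at most $h\|\ubf\|_p^p$. H\"older's inequality and \eqref{eq:sep} now give
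$$\|\rbf\|_p\|\ubf\|_p^{p-1}\ge\frac{m\sinh(1/t)}a\,\|\ubf\|_p^p,$$
which proves the lemma.
\end{proof}

\begin{theorem}\label{th:cheb}
Let $W$ and $C$ be as in Lemma \ref{le:resolvent}, and assume that every ball of radius $t$ in the network has at most $V$ nodes. If $bt\ge1/3$ and $a=\cosh b$, then
$$\|C\,T_t(a\calW C)\|_\infty\le(30+27bt)\max\{e^{bt},\sqrt V\}.$$
\end{theorem}

\begin{proof}
For $k\le t$, block row $i$ of $C(\calW C)^k$ is a sum over walks of length $k$ that start at $i$. It does not change when $W$ and $C$ are restricted to the ball of radius $t$ around $i$, and this restriction preserves the hypotheses. We may therefore assume that there are at most $V$ nodes in all. Then $\|X\|_\infty\le V^{1/p}\|X\|_p$ for every matrix $X$. Put $M=\max\{e^{bt},\sqrt V\}$.

The matrix $S=C^{1/2}\calW C^{1/2}$ is symmetric, with spectrum in $[-1,1]$, and $(zC^{-1}-\calW)^{-1}=C^{1/2}(zI-S)^{-1}C^{1/2}$. Cauchy's formula along the curve $z(\xi)$ gives
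\begin{equation}\label{eq:cauchy}
C\,T_t(a\calW C)=C^{1/2}T_t(aS)C^{1/2}=\frac1{2\pi\iu}\int\cosh(t\zeta)\,(zC^{-1}-\calW)^{-1}\,\frac{\sinh\zeta}a\,d\zeta .
\end{equation}
By \eqref{eq:m} and the inequality $\coth y\le1+1/y$,
$$\frac{|\cosh\zeta_0|^2}{m^2}\le1+\frac1{m^2}\le1+\frac{\coth b}b\le\Big(1+\frac1b\Big)^2 .$$
Hence, on the whole curve,
\begin{equation}\label{eq:6t}
\frac{|\sinh\zeta|}{m\sinh(1/t)}\le\coth(1/t)+\frac{|\cosh\zeta_0|}m\le t+2+\frac1b\le6t .
\end{equation}
We split the integral in \eqref{eq:cauchy} into two parts.

Consider first the part where $\sigma(\xi)>0$. The points with $\sin\xi=0$ can be ignored. At the other points we take $\theta$ and $p$ from Lemma \ref{le:resolvent} and obtain
$$|\cosh t\zeta|\,V^{1/p}\le e\,(e^{bt})^\theta(\sqrt V)^{1-\theta}\le eM .$$
By the lemma and \eqref{eq:6t}, the integrand has maximum norm at most $6etM$. On this part $|\sin\xi|<b$, so $\xi$ ranges over a set of measure at most $2\pi b$. The total variation of $\sigma$ is at most $4b$. The contribution of this part is therefore at most
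$$\frac{(2\pi+4)b}{2\pi}\cdot6etM\le27btM .$$

The remaining part consists of at most two intervals, on which $\zeta=1/t+\iu\xi$ and $m=|\sin\xi|$. It contributes $C^{1/2}\phi(S)C^{1/2}$, where for real $y$
$$\phi(y)=\frac1{2\pi\iu}\int\cosh(t\zeta)\,k_y(\xi)\,d\zeta,\qquad k_y(\xi)=\frac{\sinh\zeta}{\cosh\zeta-ay}.$$
Since $|\im\cosh\zeta|=m\sinh(1/t)$, inequality \eqref{eq:6t} gives $|k_y|\le6t$ on these intervals. We integrate by parts, as in the proof of the Kreiss matrix theorem in \cite{LT}. The real and imaginary parts of $k_y$ are quotients of real trigonometric polynomials of degree at most two. Each of them is either constant or takes every value at most four times, so its total variation on the intervals is at most $4\cdot12t$. There are at most four endpoints, and the antiderivative $\sinh(t\zeta)/t$ has modulus at most $\cosh(1)/t$. Thus
$$|\phi(y)|\le\frac{\cosh1}{2\pi t}\,(4\cdot6t+2\cdot48t)<30 .$$
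By the spectral theorem, $C^{1/2}\phi(S)C^{1/2}$ has Euclidean operator norm at most $30$, and hence maximum norm at most $30\sqrt V$. Adding the two parts completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Assume \ref{A1} and \ref{A2}. After $t$ rounds, the output of DICH satisfies \eqref{eq:forcing} with
\begin{enumerate}[i)]
\item $\eta=150\,t\ln\Delta\cdot\rho_\Delta^{\,t}$ on $\calD_\Delta$, if $\Delta\ge3$ and $b=\frac12\ln(\Delta-1)$;
\item $\eta=(60+27\ln N)\,\rho(N^{1/t})^t$ on $\calS_N$, if $N\ge2$ and $b=\frac1{2t}\ln N$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $bt\ge\frac12\ln2>1/3$. By \eqref{eq:lambda}, $c_t\ge\frac12e^{bt}\rho(e^{2b})^{-t}$. So \eqref{eq:residual} and Theorem \ref{th:cheb} give \eqref{eq:forcing} with
$$\eta=(60+54bt)\max\{1,\sqrt Ve^{-bt}\}\,\rho(e^{2b})^t .$$
Taking $V=N$ proves ii). For i) we take
$$V=1+\Delta\frac{(\Delta-1)^t-1}{\Delta-2}\le3e^{2bt}$$
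and use $\sqrt3\,(60+27t\ln\Delta)\le150\,t\ln\Delta$.
\end{proof}

The factor $\ln N$ in ii) matters when the forcing term $\eta$ is not small. For that range we record a bound without a sharp constant. It is an application of the classical truncation of the Chebyshev expansion of a monomial \cite{NR,Carne}. Put
$$\Psi(\ell)=\min\left\{\frac\ell{\beta\mu},\ \sqrt{\frac{\ell\,(\ell+\ln N)}{\beta\mu}}\right\}.$$

\begin{lemma}\label{le:trunc}
Assume \ref{A1}, \ref{A2}, $\beta\mu\le1$ and $0<\eta\le1/4$. On $\calS_N$, condition \eqref{eq:forcing} can be met in $O(\Psi(\ln(1/\eta)))$ rounds, with one vector sent per node and round. The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $\ell=\ln(1/\eta)$ and $k=\lceil\ln(4/\eta)/\ln\tau\rceil=O(\ell/(\beta\mu))$. The Jacobi solver needs at most $k$ rounds, which gives the first term of $\Psi$.

For the second term write $\tau=\cosh\vartheta$, and let
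$$t=\lceil k\tanh\vartheta+2\sqrt k+\sqrt{k\ln N}\,\rceil .$$
Since $\tanh^2\vartheta\le2\beta\mu$, this number has the required order. If $X$ is a sum of $k$ independent uniform signs, then $y^k=\mathbb E\,T_{|X|}(y)$. Put $P(y)=\mathbb E[T_{|X|}(y);\,|X|\le t]$. Hoeffding's inequality gives $|P(y)-y^k|\le2/\sqrt N$ on $[-1,1]$. With $S=C^{1/2}\calW C^{1/2}$ it follows that
$$\|CP(\calW C)\|_\infty\le\|C(\calW C)^k\|_\infty+\sqrt N\,\|P(S)-S^k\|_2\le3 .$$
Under the law tilted by $e^{\vartheta X}/\tau^k$, the variable $X$ has mean $k\tanh\vartheta$ and variance at most $k$. Hence $P(\tau)=\mathbb E[e^{\vartheta X};|X|\le t]\ge\frac34\tau^k$. By \eqref{eq:resmap}, an affine combination of $J(0),\dots,J^{t+1}(0)$ has residual $\calW CP(\calW C)\gbf/(\tau P(\tau))$. Its norm is at most $4\tau^{-k}\|\gbf\|_\infty\le\eta\|\gbf\|_\infty$.
\end{proof}

\section{Lower bounds for arbitrary algorithms}

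Both lower bounds use the following indistinguishability argument.

\begin{lemma}\label{le:compare}
Take a network in a class $\mathcal C$, a node $o$, and a nonempty set $U$ of nodes at distance greater than $t$ from $o$. If a real vector $v$ satisfies $(\tau I-W)v\le\beta\mu\mathbf 1_U$ entrywise, then $E_t(\mathcal C)\ge v_o$.
\end{lemma}

\begin{proof}
Let $e_1$ be the first coordinate vector, and consider the two instances $f_i^\pm(y)=\frac\mu2\|y\mp\mathbf 1_U(i)e_1\|^2$. In both, $\|\nabla\Phi(0)\|_\infty=\mu$. The minimizers have components $\pm u_ie_1$, where $(\tau I-W)u=\beta\mu\mathbf 1_U$. As $(\tau I-W)^{-1}$ is nonnegative, $u\ge v$. A $t$-round algorithm returns the same $x_o$ in the two instances, so in one of them its error at $o$ is at least $u_o$. In that instance \eqref{eq:Hinv} gives $\|\nabla\Phi(\xbf)\|_\infty\ge\mu u_o$.
\end{proof}

\begin{theorem}\label{th:lower}
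Let $t\ge0$ and $s=t+1$.
\begin{enumerate}[i)]
\item If $\Delta\ge3$, then $E_t(\calD_\Delta)\ge(1-1/\Delta)\,\rho_\Delta^{\,s}$.
\item If $N\ge30s^2$ and $\gamma=(N/(4s^2))^{1/s}$, then $E_t(\calS_N)\ge\frac12\,\rho(\gamma)^{s+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions the nodes are arranged in layers $0,1,2,\dots$, and edges join only consecutive layers. The node $o$ lies in layer $0$, and $U$ is the union of the layers $k\ge s$. The vector $v$ takes a constant value $v_k$ on layer $k$. The diagonal weights are chosen so that the rows of $W$ sum to one.

To prove i), take the rooted tree of depth $R>s$ in which all nodes of depth less than $R$ have degree $\Delta$. Give every edge weight $1/\Delta$. Put $\gamma=\Delta-1$, $\rho=\rho_\Delta$ and $\chi=\rho(1-\rho)/(\gamma-\rho^2)$, and define
$$v_k=(1-\chi)\rho^{s-k}\quad(k\le s),\qquad v_k=1-\chi(\rho/\gamma)^{k-s}\quad(k\ge s-1).$$
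The two formulas agree at $k=s-1$ and at $k=s$. Moreover $\chi\le1/\Delta$, since this is equivalent to $\rho\le\gamma(1-\rho+\rho^2)$.

For $0<k<R$, the value of $Wv$ on layer $k$ is $(\gamma v_{k+1}+v_{k-1})/(1+\gamma)$. By \eqref{eq:rho}, $(\tau I-W)v$ equals $0$ on the layers $0<k<s$ and $\beta\mu$ on the layers $s\le k<R$. At the root it equals $(\tau-1/\rho)v_0\le0$. At the leaves it equals $\beta\mu v_R+(v_R-v_{R-1})/\Delta$, which tends to $\beta\mu$ as $R\to\infty$. So for every $c\in(0,1)$, Lemma \ref{le:compare} applies to $cv$ when $R$ is large. This proves i).

To prove ii), note that $\gamma^s\ge e^2$, and therefore $s(\gamma-1)\ge2$. Take layers $0,\dots,s$ of sizes
$$n_k=\lceil s\gamma^k\rceil\quad(k<s),\qquad n_s=\lceil s^2\gamma^s\rceil .$$
There are at most $4s^2\gamma^s=N$ nodes. Join every node of layer $k$ to every node of layer $k+1$ by an edge of weight $s\gamma^{k+1}/((1+\gamma)n_kn_{k+1})$. For $k<s$ put $\pi_k=s\gamma^k/n_k\in[s/(s+1),1]$. A node of layer $k<s$ has total weight $\pi_k\gamma/(1+\gamma)$ towards the next layer and, if $k>0$, total weight $\pi_k/(1+\gamma)$ towards the previous one. A node of layer $s$ has total weight at most $1/(s(1+\gamma))$ towards layer $s-1$. So the diagonal weights are nonnegative.

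Let $\tilde\rho$ be the smaller root of \eqref{eq:rho} with $\tau$ replaced by $\tilde\tau=1+\beta\mu(1+1/s)$, and put $v_k=\frac12\tilde\rho^{\,s-k}$. On a layer $0<k<s$, the value of $(W-I)v$ is $\pi_k(\tilde\tau-1)v_k\ge\beta\mu v_k$. On layer $0$ the same lower bound holds, because the missing backward term is negative. Hence $(\tau I-W)v\le0$ outside $U$. Equation \eqref{eq:rho} for $\tilde\rho$ can be written as $(1-\tilde\rho)(\gamma-\tilde\rho)=(\tilde\tau-1)(1+\gamma)\tilde\rho$. Therefore, on layer $s$,
$$(\tau I-W)v\le\frac12\Big(\beta\mu+\frac{1-\tilde\rho}{s(1+\gamma)}\Big)\le\frac12\Big(\beta\mu+\frac{2\beta\mu}{s(\gamma-1)}\Big)\le\beta\mu .$$
Lemma \ref{le:compare} gives $E_t(\calS_N)\ge\frac12\tilde\rho^{\,s}$. By \eqref{eq:lambda}, for fixed $\gamma$ the number $-\ln\rho(\gamma)$ is a concave function of $\beta\mu$ that vanishes at zero. So $\tilde\rho\ge\rho(\gamma)^{1+1/s}$, and ii) follows.
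\end{proof}

\begin{remark}
The bounds persist if $w_{ii}>0$ is required, as in \cite{JKM}: replace $W$ by $(1-\delta)W+\delta I$ and let $\delta\to0$. They also hold for the expected residual of randomized algorithms, since $x_o$ has the same law in the two instances.
\end{remark}

\begin{remark}
DINAS also uses global maxima, and conjugate gradients use global inner products. Even if such scalars are supplied for free, the bounds apply to these methods started at zero. Indeed, a node outside $U$ holds only zero vectors until it receives a nonzero one, so $x_o=0$ after $t$ exchanges of vectors.
\end{remark}

\begin{remark}
The dilation in DICH cannot be omitted. Take $b=0$, $n=1$, $C=I$ and the tree above with $R=2t+2$. Let $u$ equal $\iu^k$ on layer $k$, and put $y=(\Delta-2)/\Delta$. Then $Wu=\iu yu$ except at the root and the leaves. By \eqref{eq:residual}, for $\gbf=\re u$ or for $\gbf=\im u$ the residual on layer $t+1$ has modulus at least $y|T_t(\iu y)|/(2\tau T_t(\tau))$. Thus, when $\tau^2<1+y^2$, the worst-case residual of the classical tuning over $\calD_\Delta$ grows exponentially with $t$.
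\end{remark}

\section{Optimal communication complexity for quadratic costs}

\begin{corollary}\label{co:degree}
For every $\Delta\ge3$,
$$\lim_{t\to\infty}E_t(\calD_\Delta)^{1/t}=\rho_\Delta\ge(1+\beta\mu)^{-\Delta/(\Delta-2)},$$
and DICH attains this factor. Over the class of all networks, $E_t=(1+\beta\mu)^{-(t+1)}$ for every $t\ge0$, and the block Jacobi solver attains this value.
\end{corollary}

\begin{proof}
The limit follows from part i) of Theorems \ref{th:upper} and \ref{th:lower}. For $e^{2b}=\Delta-1$ we have $\tanh b=(\Delta-2)/\Delta$, and \eqref{eq:lambda} gives $\lambda\tanh b\le\ln\tau$. For the last statement, let $\Delta\to\infty$ in Theorem \ref{th:lower} and use \eqref{eq:resmap}.
\end{proof}

We now turn to networks of bounded size. For $\nu\ge0$ and $\ell>0$ consider the equation in $t>0$
\begin{equation}\label{eq:tstar}
\frac1t\int_\nu^{\nu+\ell}\tanh\frac yt\,dy=\ln\tau,\qquad\text{that is,}\qquad\cosh\frac{\nu+\ell}t=\tau\cosh\frac\nu t .
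\end{equation}
The left side of the first form decreases strictly from $\infty$ to $0$, so there is a unique solution $t(\nu,\ell)$. We need three properties:
\begin{enumerate}[(a)]
\item $\rho(e^{2\nu/t})^t\le e^{-\ell}$ if and only if $t\ge t(\nu,\ell)$;
\item $t(c\nu,c\ell)=c\,t(\nu,\ell)$ for $c>0$;
\item if $\nu'\ge0$, $\ell'\ge\ell$ and $\nu'+\ell'\ge\nu+\ell$, then $t(\nu',\ell')\ge t(\nu,\ell)$.
\end{enumerate}
Property (a) follows from \eqref{eq:lambda}, and (b) is immediate. Property (c) holds because the integrand is nonnegative and increasing in $y$.

\begin{theorem}\label{th:main}
Let $N\ge2$ and $0<\eps\le1/4$. Put $\ell=\ln(1/\eps)$, $\nu=\frac12\ln N$ and $t_*=t(\nu,\ell)$.
\begin{enumerate}[i)]
\item We have
$$K_\eps(\calS_N)\le\Big(1+\frac{\ln(60+27\ln N)}\ell\Big)t_*+1,$$
and DICH reaches accuracy $\eps$ within this number of rounds.
\item If $N\ge30t_*^2$, then
$$K_\eps(\calS_N)\ge(1-\delta)t_*-2,\qquad\delta=\max\Big\{\frac{\ln2}\ell,\ \frac{\ln(4t_*)}{\nu+\ell}\Big\}.$$
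\item If $\beta\mu\le1$ and $N\ge(4t_*)^4$, then $K_\eps(\calS_N)+1$, $t_*$ and $\Psi(\ell)$ agree up to absolute constant factors.
\end{enumerate}
In particular, $K_\eps(\calS_N)=(1+o(1))t_*$ along any sequence of parameters with $t_*\to\infty$, $N\ge30t_*^2$, $\ln t_*=o(\ln(N/\eps))$ and $\ln\ln N=o(\ell)$.
\end{theorem}

\begin{proof}
For i), let $c=1+\ln(60+27\ln N)/\ell$ and $t=\lceil ct_*\rceil$. By (b) and (c), $t\ge t(c\nu,c\ell)\ge t(\nu,c\ell)$. By (a),
$$\rho(N^{1/t})^t\le e^{-c\ell}=\frac\eps{60+27\ln N},$$
and Theorem \ref{th:upper} ii) applies.

For ii), let $s=K_\eps(\calS_N)+1$. We may assume $s\le t_*$ and $\delta<1$, since otherwise there is nothing to prove. Then $N\ge30s^2$. Put $\nu'=\nu-\ln(2s)>0$ and $\ell'=\ell-\ln2$. The monotonicity of $\rho$ and Theorem \ref{th:lower} ii) give
$$\rho(e^{2\nu'/(s+1)})^{s+1}\le\rho(e^{2\nu'/s})^{s+1}\le2\eps=e^{-\ell'} .$$
So $s+1\ge t(\nu',\ell')$ by (a). We have $\ell'\ge(1-\delta)\ell$ and $\nu'+\ell'=\nu+\ell-\ln(4s)\ge(1-\delta)(\nu+\ell)$. By (c) and (b), $t(\nu',\ell')\ge(1-\delta)t_*$, which proves ii).

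For iii), the left side of the first form of \eqref{eq:tstar} is within absolute constant factors of $\min\{\ell/t,\ \ell(\nu+\ell)/t^2\}$, and $\ln\tau$ is within such factors of $\beta\mu$. Hence $t_*$ has the order of $\Psi(\ell)$. Also $t_*>1$, because $\cosh(\nu+\ell)/\cosh\nu\ge\cosh\ell>2\ge\tau$. So ii) applies with $\delta\le1/2$, and gives $K_\eps(\calS_N)+1\ge t_*/4$. The matching upper bound is Lemma \ref{le:trunc}.

The final assertion follows from i) and ii), since its hypotheses force $N\to\infty$ and $\ell\to\infty$.
\end{proof}

\begin{remark}
If $\beta\mu\ln(N/\eps)=o(\ell)$, then $(\nu+\ell)/t\to0$ for $t$ of the order of the right side of \eqref{eq:GM}. Using $\tanh y\sim y$ in \eqref{eq:tstar} then gives \eqref{eq:GM}. At the other end, if $\ell=o(\ln\tau\cdot\ln N)$, then $t_*\sim\ell/\ln\tau$, which is the count of the Jacobi solver. The gain over \eqref{eq:AM} is unbounded. For example, $\beta\mu=1/\ln N$ and $\ell=\sqrt{\ln N}$ satisfy the conditions of the final assertion. The optimal number of rounds then has order $(\ln N)^{5/4}$, while both \eqref{eq:AM} and the Jacobi count have order $(\ln N)^{3/2}$.
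\end{remark}

\section{Analysis of an inexact Newton method for non-quadratic costs}

In this section we replace \ref{A2} by the following assumption.

\begin{assumption}\label{A3}
Each $f_i$ is twice continuously differentiable, $\nabla^2f_i\succeq\mu I$, and $\|\nabla^2f_i(y)-\nabla^2f_i(y')\|\le L\|y-y'\|$ for all $y,y'$. The nodes know $\mu$, $L$ and a number $G>0$ with $\|\nabla\Phi(0)\|_\infty\le G$.
\end{assumption}

By increasing $L$ we may assume that $Q=LG/\mu^2$ is a positive integer. The method below follows DINAS and the step size rule of Polyak and Tremba \cite{PT}. It replaces the gradient norm by a precomputed upper bound, so that no global maximum is needed and every round is counted. Unlike DINAS, it does not adapt to an unknown $L$.

\begin{alg}\label{alg:newton}$\ $\\
\textbf{Input:} $\eps\in(0,1/4)$, $\xbf^0=0$, $q_0=Q$, $k=0$
\begin{algorithmic}[1]
\WHILE{$q_k>\eps$}
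\IF{$q_k>1/4$}
\STATE set $\alpha_k=1/(4q_k)$, $\eta_k=1/4$, $q_{k+1}=q_k-1/8$
\ELSE
\STATE set $\alpha_k=1$, $\eta_k=\max\{q_k,\eps/(4q_k)\}$, $q_{k+1}=2\eta_kq_k$
\ENDIF
\STATE compute $\gbf^k=\nabla\Phi(\xbf^k)$ in one round
\STATE find $\dbf^k$ satisfying \eqref{eq:forcing} with $H=\nabla^2\Phi(\xbf^k)$, $\gbf=\gbf^k$, $\eta=\eta_k$
\STATE set $\xbf^{k+1}=\xbf^k-\alpha_k\dbf^k$ and increase $k$ by one
\ENDWHILE
\end{algorithmic}
\end{alg}

The length of each inner solve is fixed in advance by Theorem \ref{th:upper} or Lemma \ref{le:trunc}.

\begin{theorem}\label{th:newton}
Assume \ref{A1} and \ref{A3}, and put $\ell=\ln(1/\eps)$. Algorithm \ref{alg:newton} stops after at most $8Q+\lceil\log_2\log_2(1/\eps)\rceil$ iterations, with $\|\nabla\Phi(\xbf^k)\|_\infty\le\eps G$. The total number of rounds is at most
\begin{enumerate}[i)]
\item $\ell/\ln(1/\rho_\Delta)+O(Q+\ln^2\ell)$ on $\calD_\Delta$, $\Delta\ge3$, with DICH in line 8, where the implied constant depends only on $\Delta$ and $\beta\mu$;
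\item $O(\Psi(\ell)+Q\,\Psi(1))$ on $\calS_N$, if $\beta\mu\le1$, with the solver of Lemma \ref{le:trunc} in line 8, where the implied constant is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction that $L\|\gbf^k\|_\infty/\mu^2\le q_k$. This holds for $k=0$. In every iteration $\alpha_k\le1$ and $\eta_k\le1/4$, so \eqref{eq:Hinv} gives $\|\dbf^k\|_\infty\le\frac54\|\gbf^k\|_\infty/\mu$. Taylor's formula at each node gives
$$\|\gbf^{k+1}\|_\infty\le(1-\alpha_k+\alpha_k\eta_k)\|\gbf^k\|_\infty+\frac L2\alpha_k^2\|\dbf^k\|_\infty^2 .$$
Therefore
$$\frac L{\mu^2}\|\gbf^{k+1}\|_\infty\le(1-\alpha_k+\alpha_k\eta_k)q_k+\alpha_k^2q_k^2\le q_{k+1}$$
in both branches. At termination $\|\gbf^k\|_\infty\le\eps G/Q\le\eps G$.

After $8Q-2$ damped steps we have $q_k=1/4$. Number the remaining steps by $j=0,\dots,r-1$, and let $\ell_j=\ln(1/\eta_k)$ in step $j$. In these steps $q_{k+1}=\max\{2q_k^2,\eps/2\}$, so step $j$ starts with $q_k=2^{-2^j-1}>\eps$. Hence $2^{r-1}<\log_2(1/\eps)$, which gives the iteration count. Since $\eta_k\ge q_k$, and since the product of the numbers $2\eta_k$ over these steps is at least $2\eps$, we have
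$$\ell_j\le\min\{1,2^{j+2-r}\}\,\ell,\qquad\sum_{j<r}\ell_j\le\ell+r .$$

By Theorem \ref{th:upper} i), a forcing term $\eta\le1/4$ costs at most $\ln(1/\eta)/\ln(1/\rho_\Delta)+O(\ln\ln(1/\eta))$ rounds. Summing over all steps, with $r=O(\ln\ell)$, proves i). For ii), note that $\Psi(c\ell)\le\sqrt c\,\Psi(\ell)$ for $0<c\le1$. So $\sum_j\Psi(\ell_j)=O(\Psi(\ell))$, while each damped step costs $O(\Psi(1))$ rounds. In both cases the single round in line 7 is absorbed by these bounds.
\end{proof}

\begin{remark}
The instances of Lemma \ref{le:compare} satisfy \ref{A3} with $G=\mu$ and any $L$. So, for bounded $Q$, no algorithm can improve the leading term in i). The order in ii) is optimal for bounded $Q$ under the conditions of Theorem \ref{th:main} iii).
\end{remark}

\section{Conclusions}

In the maximum norm, the room for improving the communication rate of DINAS is set by how fast the neighborhoods of a node can grow. For quadratic costs we found the exact optimal rate for each maximum degree $\Delta\ge3$, and the asymptotically exact number of rounds for bounded size in the range of Theorem \ref{th:main}. Both are attained by a dilated Chebyshev iteration, so exchanging Hessians does not improve these worst-case quantities. The optimal rate for bounded degree carries over to costs with Lipschitz Hessians and known constants. We do not know whether the same bounds can be attained with one vector per round for general strongly convex costs, without the terms that depend on $Q$.

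\end{document}
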